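# Higher-Order Copula Active Subspaces: A Sharp Log-Sobolev Hierarchy and the Exact Limit of A Posteriori Error Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KL error of dimension reduction relative to a Gaussian is usually certified by the log-Sobolev inequality, which charges one half of the unexplained squared score. We prove that the constant $1/2$ improves to $1/(2(k+1))$, up to an arbitrarily small remainder, once the model may depend on a dimension-free number of polynomials of degree at most $k$. These polynomials are leading eigenvectors of higher-order score covariances. The only assumption is a bound on a score moment of order $p>2$.

From the ranks of $N=d^a$ residuals in dimension $d$, with $k<a<k+1$, we obtain two-sided bounds on the total correlation and on the projection error of every subspace of fixed rank. No saturation assumption is used. If the mean squared score is at most $B$, the two bounds differ asymptotically by $B/(2(k+1))$, and no procedure valid under the same assumptions does better. The same number is the limit of the minimax KL risk for estimating the copula. For $p=2$, no sample of subexponential size improves on the log-Sobolev value $B/2$.

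## 1. Introduction

The Copula Active Subspaces method of Chen and van Leeuwen [1, 2] gives a noise vector standard Gaussian marginals and then keeps its dependence along $r$ directions only. Let $\pi$ be the law of the transformed noise, $S$ its score relative to the Gaussian, and $C=\mathbb E_\pi[SS^\top]$. In the error decomposition of [2], the only term that requires a high-dimensional entropy is the projection error at the retained basis $V$. It is controlled by the Gaussian log-Sobolev inequality [3], in the form given in [4]:

$$\mathcal E_{\rm proj}(V)\le \tfrac12\operatorname{Tr}\big((I-VV^\top)C\big). \tag{1.1}$$

When the score is fitted by Hermite polynomials, the resulting bound is at least half the squared error of the fit. That error dominates in the experiments of [2], where the corrected bound is about 22 to 34 times the projection error at $N=5\times10^4$. Its estimate there rests on a saturation assumption that the sample cannot confirm. Direct entropy estimation is no remedy, since its minimax error over densities of smoothness two decays no faster than $(N\log N)^{-2/(d+2)}$ [5]. We therefore ask how accurately any procedure can determine the divergence from polynomially many residuals.

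The answer is an exact constant. Suppose that $\operatorname{Tr}C\le B$, that some higher moment of the score stays bounded, and that $N=d^a$ for a non-integer $a>1$. As $d\to\infty$, the part of the divergence that can be neither estimated nor learned is

$$\frac{B}{2\lceil a\rceil}. \tag{1.2}$$

The upper bound comes from a new functional inequality, Theorem 3.1. After conditioning on a bounded number of polynomials of degree at most $k$, the Gaussian measure behaves as if its log-Sobolev constant were $k+1$ times better.

Earlier refinements of (1.1) are of a different kind. The dimensional inequality of [6] uses the Fisher information and second-moment matrices, and it changes the bound by less than $0.5\%$ on the examples of [2]. The stability theorems of [7] show that near-equality in the log-Sobolev inequality forces a law to be close to a Gaussian mixture. Gradient-based bounds for nonlinear features [8] involve conditional Poincaré constants that are difficult to control. For squared loss, plateaus in $\log N/\log d$ are known in kernel regression [9], with exact minimax constants in [10]. Those results rest on an orthogonal expansion of the loss. The KL divergence has no such expansion, and Remark 3.2 shows that the linear analogue of our inequality is false.

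The proof builds on a known principle: a Gaussian polynomial is approximately a function of a few polynomials that are nearly independent and Gaussian. Versions are due to Kane [11], De and Servedio [12], Herry, Malicet and Poly [13], and Jones [14]. De, Mossel and Neeman applied it to noise stability [15]. We prove the version we need by an ultraproduct construction, in analogy with [16]. Our contribution is to carry entropy and Fisher information through this decomposition, to identify the features spectrally, and to match the resulting constant by statistical lower bounds.

Section 2 defines the models and the estimator. Sections 3 and 4 give the a priori and a posteriori bounds, and Section 5 shows that they are sharp. The appendices contain the proofs.

## 2. The feature models and the estimator

Let the noise $\boldsymbol n\in\mathbb R^d$ have continuous marginal distribution functions $F_i$, and put $Z_i=\Phi^{-1}(F_i(n_i))$. Write the law of $Z$ as $\pi=c\,\gamma_d$, where $\gamma_d$ is the standard Gaussian measure. We assume $\sqrt c\in H^1(\gamma_d)$ and define the score by $S=2\nabla\sqrt c/\sqrt c$ on $\{c>0\}$.

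**Score assumption.** For some $p>2$ and $L<\infty$,

$$\|S\|_{L^p(\pi)}\le L. \tag{S}$$

The divergence $D(\pi):=\mathcal D_{\rm KL}(\pi\|\gamma_d)$ is the total correlation of the noise. The log-Sobolev inequality $\operatorname{Ent}_{\gamma_d}(h^2)\le2\|\nabla h\|^2_{L^2(\gamma_d)}$ gives $D(\pi)\le\frac12\operatorname{Tr}C\le L^2/2$. For a $d\times r$ matrix $V$ with orthonormal columns, let $\pi_V$ be the law of $V^\top Z$. The projection error of [2] is

$$\mathcal E_{\rm proj}(V)=D(\pi)-D(\pi_V).$$

We allow $r=0$, for which it equals $D(\pi)$. For any estimate $\widehat\pi_{\boldsymbol n}$ of the noise density,

$$\mathcal D_{\rm KL}(\pi_{\boldsymbol n}\|\widehat\pi_{\boldsymbol n})=D(\pi)-\textstyle\sum_iH(n_i)-\mathbb E\log\widehat\pi_{\boldsymbol n}(\boldsymbol n)$$

whenever the terms are finite. Apart from $D(\pi)$, the total error thus consists of one-dimensional entropies and an expectation.

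The Hermite truncation error at total degree $k\ge1$ is

$$e_k(\pi):=\inf_{\deg Q\le k}\|S-\nabla Q\|_{L^2(\pi)}.$$

It is at most $\sqrt{\operatorname{Tr}C}$, and at most the score error of any Stage-1 fit of degree $k$ in [1].

**Feature models.** Let $\mathcal T_{k,m}$ consist of the functions $\phi=\psi(P_1,\dots,P_m)$ of the following form. Each feature $P_i$ is a polynomial of degree at most $k$ with $\|P_i\|_{L^2(\gamma_d)}\le1$. The function $\psi:\mathbb R^m\to[-m,m]$ is $m$-Lipschitz, and it is unchanged when its arguments are clipped to $[-m,m]$. Put

$$\pi_\phi:=\frac{e^\phi\gamma_d}{\mathbb E_{\gamma_d}e^\phi},\qquad J(\phi):=\mathbb E_\pi\phi-\log\mathbb E_{\gamma_d}e^\phi .$$

Then

$$\mathcal D_{\rm KL}(\pi\|\pi_\phi)=D(\pi)-J(\phi). \tag{2.1}$$

The Donsker–Varadhan formula states that $D(\pi)$ is the supremum of $J$ over all bounded measurable functions.

**The estimator.** Split $N\ge4$ independent residuals into halves of size $N_2=N/2$. From the first half form

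$$\widehat F_i(x)=\frac{\frac12+\#\{\text{first-half values of coordinate } i\text{ that are}\le x\}}{N_2+1}.$$

Apply $\Phi^{-1}\circ\widehat F_i$ to each coordinate of the second half to obtain $\widehat Z^{(1)},\dots,\widehat Z^{(N_2)}$, and set

$$\widehat J(\phi):=\frac1{N_2}\sum_n\phi(\widehat Z^{(n)})-\log\mathbb E_{\gamma_d}e^\phi .$$

Let $\widehat\phi$ maximize $\widehat J$ over $\mathcal T_{k,m}$. A maximizer exists by the Arzelà–Ascoli theorem. For $r\le m$, let $\mathcal T_m(V)$ be the subclass whose features are the entries of $V^\top z$, padded with zeros. Define

$$\widehat{\mathcal E}(V):=\widehat J(\widehat\phi)-\max_{\phi\in\mathcal T_m(V)}\widehat J(\phi). \tag{2.2}$$

This is a variational divergence estimator of the type introduced in [17, 18]. It depends on the sample only through ranks.

We also use two facts about a finite mixture $\nu=\sum_iw_i\nu_i$. For $s\ge1$,

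$$\mathbb E_\nu|S_\nu|^s\le\sum_iw_i\mathbb E_{\nu_i}|S_{\nu_i}|^s,\qquad D(\nu)\ge\sum_iw_iD(\nu_i)-\sum_iw_i\log\frac1{w_i}. \tag{2.3}$$

The first is Jensen's inequality. The second follows from $\nu\ge w_i\nu_i$.

## 3. A priori error bounds

### 3.1. Polynomial features

Let $H_\alpha$ be the orthonormal Hermite polynomials and $\mathcal L=z\cdot\nabla-\Delta$, so that $\mathcal LH_\alpha=|\alpha|H_\alpha$. With $\tilde u:=e^{-\mathcal L}\sqrt c$, define the score covariance of order $i$ by

$$C^{(i)}_{\alpha\beta}:=\frac{\mathbb E_{\gamma_d}[\partial^\alpha\tilde u\,\partial^\beta\tilde u]}{\sqrt{\alpha!\,\beta!}},\qquad|\alpha|=|\beta|=i. \tag{3.1}$$

The smoothing ensures that the derivatives exist. Without it, $C^{(1)}$ would equal $C/4$.

A unit eigenvector $\theta$ of $C^{(i)}$ defines the feature $\sum_\alpha\theta_\alpha H_\alpha$. Let $\mathcal T^\star_{k,m}\subset\mathcal T_{k,m}$ be the subclass whose features are the $\lfloor m/k\rfloor$ leading ones from each of $C^{(1)},\dots,C^{(k)}$. Ties are broken arbitrarily, and unused places are filled with zeros.

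**Theorem 3.1 (Log-Sobolev inequality modulo polynomial features).** *For every $k\ge1$, $p>2$ and $L<\infty$ there is a sequence $\eta_m\to0$ with the following property. In every dimension $d$, every law $\pi$ satisfying (S) obeys*

$$\inf_{\phi\in\mathcal T^\star_{k,m}}\mathcal D_{\rm KL}(\pi\|\pi_\phi)\le\frac{e_k(\pi)^2}{2(k+1)}+\eta_m. \tag{3.2}$$

*Gaussian marginals are not required.*

Appendix B gives the proof. Along any sequence of laws, $\sqrt c$ converges to a function of independent Gaussian variables, each the limit of polynomials of some degree $j$. A variable of degree $j$ enters the Fisher information with weight $j$. The leading features determine all relevant variables with $j\le k$. The ordinary log-Sobolev inequality in the remaining variables then gains the factor $k+1$.

**Remark 3.2 (Fitting the score is not enough).** For the variance, removing the Hermite modes of degree at most $k$ improves the Poincaré constant by the factor $k+1$. The entropy behaves differently. In dimension one, choose $b_1,\dots,b_k\in C_c^\infty$ with $\int b_jH_i\,d\gamma_1=\delta_{ij}$ for $0\le i\le k$. For large $\mu$, put $w=e^{-\mu}$ and

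$$c=(1-w)\Big(1-\frac{w}{1-w}\sum_{j\le k}\frac{\mu^j}{\sqrt{j!}}\,b_j\Big)+w\,e^{\mu z-\mu^2/2}.$$

This law shares its first $k$ moments with $\gamma_1$. Hence $\mathbb E_\pi[S\cdot\nabla Q]=\mathbb E_\pi[\mathcal LQ]=0$ for $\deg Q\le k$, and score matching returns $\gamma_1$. By (2.3),

$$\operatorname{Tr}C\le w\mu^2(1+o(1)),\qquad D(\pi)\ge w\mu^2/2-w(\mu+1).$$

Thus $D(\pi)/e_k(\pi)^2\to1/2$ as $\mu\to\infty$, for every $k$. The constant in (3.2) is not available for the score-matching fit itself.

### 3.2. The linear active subspace

For $k=1$ the theorem gives a new bound for the subspace used in [1, 2, 4].

**Corollary 3.3.** *Let $V_r^C$ be a top-$r$ eigenbasis of $C$, and let $\eta_m$ be the sequence of Theorem 3.1 for $k=1$. Under (S),*

$$\mathcal E_{\rm proj}(V_r^C)\le\frac14\operatorname{Tr}C+\inf_m\Big(\eta_m+\frac{mL^2}{2(r+1)}\Big).$$

The last term tends to zero as $r\to\infty$, uniformly in $d$. When the spectrum of $C$ is flat and $r\ll d$, (1.1) gives only about $\frac12\operatorname{Tr}C$. The corollary is also proved in Appendix B.

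## 4. A posteriori error estimation

The class $\mathcal T_{k,m}$ has statistical complexity of order $d^k$ for fixed $m$. Because $m$ need not grow with $d$, Theorem 3.1 yields two-sided bounds from polynomially many residuals.

**Theorem 4.1 (Two-sided bound from ranks).** *Assume (S), and let $\zeta:=\sup_{\phi\in\mathcal T_{k,m}}|\widehat J(\phi)-J(\phi)|$. There is a constant $C_{k,m}$, depending only on $k$ and $m$, such that*

$$\mathbb E\zeta\le\frac{L^2+4}{m}+C_{k,m}\,\rho,\qquad\rho:=\sqrt{\frac{d^k+d(\log N)^{k+2}}{N}}. \tag{4.1}$$

*There is also a sequence $\eta'_m\to0$, depending only on $k,p,L,r$, such that for $m\ge r$, every realization of the sample and every basis $V$ of rank $r$,*

$$-2\zeta-\eta_m'\;\le\;\mathcal E_{\rm proj}(V)-\widehat{\mathcal E}(V)\;\le\;\frac{e_k(\pi)^2}{2(k+1)}+2\zeta+\eta_m'. \tag{4.2}$$

*The fitted model satisfies*

$$\mathcal D_{\rm KL}(\pi\|\pi_{\widehat\phi})\le\frac{e_k(\pi)^2}{2(k+1)}+2\zeta+\eta'_m. \tag{4.3}$$

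Appendix C contains the proof. When $\rho\to0$, we let $m\to\infty$ so slowly that $C_{k,m}\rho\to0$. This choice uses neither $p$ nor $L$, and it makes both remainders vanish uniformly under (S).

The bound (4.2) applies to a basis computed from the same sample, since it holds for all $V$ at once. It accounts for the estimated rank transform without any assumption on the transform error. The score error enters only the gap between the two sides, with coefficient $1/(2(k+1))$. At the degree $k=4$ used in [2], this is $1/10$ in place of $1/2$.

## 5. Sharpness of the bounds

Fix $p>2$, $B>0$, $r\ge0$ and $\delta\in(0,1)$. Let $\mathcal P_d(B,L)$ be the set of noise laws with continuous marginals that satisfy (S) and $\operatorname{Tr}C\le B$. Let $\widehat V$ be any data-dependent basis of rank $r$. We call a sequence of statistics $\widehat U$ *valid at $L$* if

$$\liminf_{d\to\infty}\ \inf_{\mathcal P_d(B,L)}\Pr\big(\mathcal E_{\rm proj}(\widehat V)\le\widehat U\big)\ge1-\delta .$$

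We call it *valid* if it is valid at every $L$.

**Theorem 5.1 (Exact limits).** *Let $k\ge1$, and let $d\to\infty$ with $\rho\to0$ and $N/d^{k+1}\to0$. Put $B_k:=B/(2(k+1))$, and let $\varepsilon>0$.*

*(a) For every $L\ge\sqrt B$,*

$$\inf_{\widehat\pi}\ \sup_{\mathcal P_d(B,L)}\mathbb E\,\mathcal D_{\rm KL}(\pi\|\widehat\pi)\longrightarrow B_k,$$

*where the infimum is over all estimators whose values are probability laws on $\mathbb R^d$.*

*(b) The statistic $\widehat{\mathcal E}(\widehat V)+B_k+\varepsilon$ is valid. With probability tending to one, uniformly on each $\mathcal P_d(B,L)$, it exceeds $\mathcal E_{\rm proj}(\widehat V)$ by at most $B_k+2\varepsilon$.*

*(c) Under standard Gaussian noise, where the projection error is zero, every valid $\widehat U$ satisfies*

$$\liminf_{d\to\infty}\Pr(\widehat U\ge B_k-\varepsilon)\ge1-\delta.$$

*If $\widehat U$ is only valid at one $L\ge\sqrt B$, the same holds with $B_k$ replaced by $B_k-w\log(2e/w)$, where $w=(B/L^2)^{p/(p-2)}$.*

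The conditions on $N$ hold for $N=d^a$ with $k<a<k+1$, which gives (1.2). Part (b) and the upper bound in (a) follow from Theorem 4.1, Markov's inequality and $e_k(\pi)^2\le B$. Appendix D proves the lower bounds, which hold even when the marginals are known.

Part (a) shows that the constant in (3.2) cannot be lowered, because a smaller constant would carry over to (4.3). Part (c), with $B$ large, shows that some prior bound on the score is needed for any finite certificate. This is an instance of the one-sided inference phenomenon of Donoho [19].

The condition $p>2$ is also necessary.

**Proposition 5.2 (A second moment does not suffice).** *Let $d\to\infty$ with $\log N=o(d)$. Suppose that $\Pr(D(\pi)\le\widehat U)\ge1-\delta$ for every law with standard Gaussian marginals and $\operatorname{Tr}C\le B$. Then, under standard Gaussian noise, $\liminf\Pr(\widehat U\ge B/2-\varepsilon)\ge1-\delta$ for every $\varepsilon>0$.*

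The construction is at the end of Appendix D.

## 6. Limitations

*The remainder.* The sequences $\eta_m$ and $\eta'_m$ come from compactness, and we give no rate for them. The theorems determine the high-dimensional limit. They do not produce a numerical interval for the examples of [2], and we report no experiments.

*Computation.* The features of Theorem 3.1 are eigenvectors of matrices built from the density. When only residuals are available, the estimator instead solves a nonconvex problem, and we do not bound its cost.

*Scope.* The rank, the degree and the score moments stay bounded as $d$ grows. The transitions at $N\asymp d^k$ are not determined. When $L$ is known, the best certificate is determined only up to the term $w\log(2e/w)$. The fitted law $\pi_{\widehat\phi}$ need not have exactly Gaussian marginals.

## 7. Conclusion

A dimension-free number of polynomial features of degree at most $k$ reduces the log-Sobolev constant from $1/2$ to $1/(2(k+1))$. Models of this form can be fitted from the ranks of slightly more than $d^k$ residuals, and no further worst-case gain is possible before the sample size reaches order $d^{k+1}$. This identifies both the best attainable KL error for a high-dimensional copula and the accuracy with which such an error can be certified.

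## Appendix A. Gaussian coordinates for sequences of polynomials

Norms and expectations of functions refer to the Gaussian measure unless marked otherwise. Let $\mathcal W_j$ be the span of the $H_\alpha$ with $|\alpha|=j$, and write $\Gamma(F,F')=\nabla F\cdot\nabla F'$. Then $\mathbb E\Gamma(F,F')=\mathbb E[F'\mathcal LF]$.

We use the following standard facts [20, Ch. 2]. A polynomial of degree at most $j$ satisfies the hypercontractive bound $\|F\|_s\le C_{j,s}\|F\|_2$ for $s<\infty$, independently of the dimension. Each $F\in\mathcal W_j$ equals $I_j(T)$ for a unique symmetric tensor $T$, with $\|F\|^2=j!\|T\|^2$ and $\partial_sI_j(T)=jI_{j-1}(T[e_s,\cdot])$. Finally,

$$I_j(T)I_l(T')=\sum_{i=0}^{j\wedge l}i!\binom ji\binom li I_{j+l-2i}(T\tilde\otimes_iT'), \tag{A.1}$$

where $\tilde\otimes_i$ contracts $i$ indices and symmetrizes.

Fix dimensions $d_n$ and a free ultrafilter $\omega$ on $\mathbb N$. Every bounded real sequence, and every tight sequence of laws on a Euclidean space, has a limit along $\omega$. Let $\mathcal H_j$ be the space of $L^2$-bounded sequences $F_n\in\mathcal W_j(\mathbb R^{d_n})$, modulo those with $\lim_\omega\|F_n\|=0$. As an ultraproduct of Hilbert spaces, it is a Hilbert space for $\langle F,F'\rangle=\lim_\omega\mathbb E[F_nF_n']$.

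Put $\mathcal A_j=\mathcal H_0\oplus\dots\oplus\mathcal H_j$ and $\mathcal A=\bigcup_j\mathcal A_j$. By hypercontractivity, multiplication is a bounded bilinear map $\mathcal A_j\times\mathcal A_l\to\mathcal A_{j+l}$. So is $\Gamma$, because $2\Gamma(F,F')=F\mathcal LF'+F'\mathcal LF-\mathcal L(FF')$.

For $F\in\mathcal H_j$ and $F'\in\mathcal H_l$, let $F\diamond F'$ be the component of $FF'$ in $\mathcal H_{j+l}$. We use the same symbol in a fixed dimension. This operation multiplies leading homogeneous parts, so it is associative. For $j\ge1$, let $\mathcal G_j$ be the orthogonal complement in $\mathcal H_j$ of all the sets $\mathcal H_i\diamond\mathcal H_{j-i}$ with $0<i<j$.

Choose an orthonormal basis of each $\mathcal G_j$. Denote their union by $(Y_a)$, and the degree of $Y_a$ by $j_a$. The index set may be uncountable. Let $(G_a)$ be independent standard normal variables. For a finitely supported multi-index, write $[\alpha]=\sum_aj_a\alpha_a$.

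**Lemma A.1.**

*(i) If $Y\in\mathcal G_j$ and $F\in\mathcal A_j$, then $\Gamma(Y,F)$ is the constant $j\langle Y,F\rangle$. In particular, $\Gamma(Y_a,Y_b)=j_a\delta_{ab}$.*

*(ii) Every finite subfamily of $(Y_{a,n})$ converges along $\omega$, in moments and in law, to the corresponding subfamily of $(G_a)$.*

*(iii) The elements $H_\alpha(Y)$ with $[\alpha]=j$ form an orthonormal basis of $\mathcal H_j$, and*

$$Y_a\diamond H_\beta(Y)=\sqrt{\beta_a+1}\,H_{\beta+e_a}(Y). \tag{A.2}$$

*Proof.* (i) Write $Y_n=I_j(T_n)$. For $0<i<j$, let $\kappa_{n,i}$ be the maximum of $\langle T_n,A\otimes A'\rangle$ over tensors of orders $i$ and $j-i$ and norm at most one. Since $T_n$ is symmetric, the maximum is attained at symmetric tensors $A_n,A_n'$. By (A.1),

$$j!\,\kappa_{n,i}=\mathbb E[Y_nI_i(A_n)I_{j-i}(A'_n)].$$

The definition of $\mathcal G_j$ therefore gives $\lim_\omega\kappa_{n,i}=0$.

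Now let $F_n=I_l(T_n')$ with $1\le l\le j$. By (A.1), $\Gamma(Y_n,F_n)$ is a fixed linear combination of the terms $I_{j+l-2i}(T_n\tilde\otimes_iT_n')$ with $1\le i\le l$. For $i<j$, the number $\kappa_{n,i}$ is the operator norm of a flattening of $T_n$, so $\|T_n\tilde\otimes_iT_n'\|\le\kappa_{n,i}\|T_n'\|$. Only the constant term $i=l=j$ can survive in the limit. Its value is $\lim_\omega\mathbb E\Gamma(Y_n,F_n)=j\langle Y,F\rangle$.

(ii) We follow the integration-by-parts idea of Nualart and Ortiz-Latorre [21]. For a polynomial $R$ in finitely many variables, (i) and the chain rule give

$$j_a\langle Y_a,R(Y)\rangle=\langle\Gamma(Y_a,R(Y)),1\rangle=j_a\langle\partial_aR(Y),1\rangle .$$

This recursion determines all moments, and the standard Gaussian law satisfies it. Since that law is determined by its moments, convergence in law follows.

(iii) Orthonormality follows from (ii). The chain rule and (i) give

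$$\mathcal LR(Y)=\sum_aj_a\big(Y_a\partial_aR(Y)-\partial_a^2R(Y)\big).$$

Hence $\mathcal LH_\alpha(Y)=[\alpha]H_\alpha(Y)$, so $H_\alpha(Y)\in\mathcal H_{[\alpha]}$. The three-term recurrence then gives (A.2).

The space $\mathcal A_j$ is the closed span of $\mathcal G_j$, of $\mathcal A_{j-1}$, and of the products $\mathcal H_i\mathcal H_{j-i}$ with $0<i<j$. By induction and continuity of multiplication, the monomials $Y^\alpha$ with $[\alpha]\le j$ span a dense subspace of $\mathcal A_j$. The $H_\alpha(Y)$ with $[\alpha]\le j$ have the same span, which proves completeness. ∎

For a sequence $h_n$ bounded in $H^1(\gamma_{d_n})$, define its *limit* by

$$h_\infty=\sum_\alpha h_\alpha H_\alpha(G),\qquad h_\alpha=\lim_\omega\mathbb E[h_nH_\alpha(Y_n)].$$

**Lemma A.2.** *The series converges in $L^2$, and $\|h_\infty\|=\lim_\omega\|h_n\|$. Finitely many such sequences converge jointly in law along $\omega$ to their limits.*

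*Proof.* Let $h_n^{[j]}$ be the component of $h_n$ in $\mathcal W_j$. By Lemma A.1(iii), the $h_\alpha$ with $[\alpha]=j$ are the coordinates of $h^{[j]}\in\mathcal H_j$. Moreover,

$$\sum_{j>J}\|h_n^{[j]}\|^2\le\|\nabla h_n\|^2/(J+1),$$

which is small uniformly in $n$. Thus $\sum h_\alpha^2=\lim_\omega\|h_n\|^2$. Every finite partial sum $R$ of the series consequently satisfies $\lim_\omega\|h_n-R(Y_n)\|=\|h_\infty-R(G)\|$, and this can be made arbitrarily small. Apply Lemma A.1(ii) to the partial sums and test against bounded Lipschitz functions. ∎

## Appendix B. Proofs of the a priori bounds

The next lemma is the only place where $p>2$ is used in the upper bounds.

**Lemma B.1.** *Under (S), $\pi(c>t)\le(L^2/2+1)/\log t$ for $t>1$. For $t\ge4$,*

$$\int_{\{c>4t\}}c\log c\,d\gamma_d\le4L^2\,\pi(c>t)^{1-2/p}+\frac8t .$$

*Proof.* The first bound follows from $D(\pi)\le L^2/2$ and $c\log c\ge-1$.

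For the second, let $h=(\sqrt c-\sqrt t)_+$. Since $\|h\|\le1$, the log-Sobolev and Hölder inequalities give

$$\mathbb E[h^2\log h^2]\le2\|\nabla h\|^2=\tfrac12\mathbb E_\pi\big[|S|^2\mathbf 1_{c>t}\big]\le\tfrac12L^2\pi(c>t)^{1-2/p}.$$

On $\{c>4t\}$ we have $h^2\ge c/4$ and $c\ge16$, so $h^2\log h^2\ge\frac18c\log c$. The set $\{t<c\le4t\}$ has Gaussian measure at most $1/t$, and $h^2\log h^2\ge-1$ there. Elsewhere $h=0$. ∎

*Proof of Theorem 3.1.* Suppose the theorem fails. Then there are $\eta>0$, integers $m_n\to\infty$, and laws $\pi_n=c_n\gamma_{d_n}$ satisfying (S), with choices of eigenvectors, such that

$$\inf_{\phi\in\mathcal T^\star_{k,m_n}}\mathcal D_{\rm KL}(\pi_n\|\pi_\phi)\ge\frac{e_k(\pi_n)^2}{2(k+1)}+\eta. \tag{B.1}$$

Put $u_n=\sqrt{c_n}$ and $e_*=\lim_\omega e_k(\pi_n)$. Since $\|\nabla u_n\|\le L/2$, the sequence $u_n$ has a limit $v$ in the sense of Lemma A.2, with $\|v\|=1$. By Lemma B.1, the functions $c_n\log c_n$ are uniformly integrable. Hence

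$$\lim_\omega D(\pi_n)=\mathbb E[v^2\log v^2]. \tag{B.2}$$

Let $g=\mathbb E[v^2\mid G_a:j_a\le k]$. Steps 1 to 3 hold for any choice of bases of the $\mathcal G_j$, and Step 4 specifies one.

*Step 1: the polynomial scores are bounded.* Choose $Q_n$ of degree at most $k$ and Gaussian mean zero with

$$\|2\nabla u_n-u_n\nabla Q_n\|=\|S_n-\nabla Q_n\|_{L^2(\pi_n)}\le e_k(\pi_n)+1/n. \tag{B.3}$$

Then $\|\nabla Q_n\|_{L^2(\pi_n)}\le2L+1$, so the set $\{|\nabla Q_n|\le4L+2\}$ has $\pi_n$-probability at least $3/4$. By Lemma B.1, there is a $t$ with $\pi_n(c_n>t)\le1/4$ for all $n$. The same set therefore has Gaussian measure at least $1/(2t)$.

The Carbery–Wright inequality [22] states that $\gamma_d(|P|\le s\|P\|)\le C_js^{1/j}$ for a nonzero polynomial $P$ of degree at most $j$, with $C_j$ independent of $d$. Applied to $P=|\nabla Q_n|^2$, it shows that $\|\nabla Q_n\|$ is bounded. The Gaussian Poincaré inequality then gives $Q=(Q_n)\in\mathcal A_k$.

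*Step 2: the energy in the variables of high degree.* Let $R$ be a finite partial sum of the Hermite series of $v$. Define

$$X_n=\sum_{j_a>k}\partial_aR(Y_n)\,\nabla Y_{a,n},\qquad W(R)=\sum_{j_a>k}j_a\,\mathbb E[\partial_aR(G)^2].$$

Lemma A.1 gives $\lim_\omega\|X_n\|^2=W(R)$. It also gives $\Gamma(Y_a,Q)=0$ for $j_a>k$. Thus $\nabla Q_n\cdot X_n$ tends to zero in $L^2$ along $\omega$, and $\lim_\omega\mathbb E[u_n\nabla Q_n\cdot X_n]=0$.

Integration by parts gives $\mathbb E[\nabla u_n\cdot X_n]=\mathbb E[u_n(z\cdot X_n-\operatorname{div}X_n)]$. By Lemma A.1(i), the following identity holds in $\mathcal A$:

$$z\cdot X-\operatorname{div}X=\sum_{j_a>k}j_a\big(Y_a\partial_aR(Y)-\partial_a^2R(Y)\big).$$

The operator on the right multiplies $H_\alpha$ by $\sum_{j_a>k}j_a\alpha_a$. Since $R$ is a partial sum of the series of $v$, it follows that $\lim_\omega\mathbb E[\nabla u_n\cdot X_n]=W(R)$.

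Pair $2\nabla u_n-u_n\nabla Q_n$ with $X_n$ and use (B.3). The Cauchy–Schwarz inequality gives $2W(R)\le e_*\sqrt{W(R)}$. Hence $W(R)\le e_*^2/4$.

*Step 3: the conditional entropy.* Let $g_R=\mathbb E[R(G)^2\mid G_a:j_a\le k]$. Apply the log-Sobolev inequality in the variables with $j_a>k$ and average over the others:

$$\mathbb E\Big[R^2\log\frac{R^2}{g_R}-R^2+g_R\Big]\le2\sum_{j_a>k}\mathbb E[(\partial_aR)^2]\le\frac{2W(R)}{k+1}\le\frac{e_*^2}{2(k+1)}.$$

Along a sequence of partial sums, $R\to v$ and $g_R\to g$ almost surely. The integrand is a nonnegative, lower semicontinuous function of $(R^2,g_R)$. Fatou's lemma gives

$$\mathbb E[v^2\log v^2]-\mathbb E[g\log g]\le\frac{e_*^2}{2(k+1)}. \tag{B.4}$$

*Step 4: the leading features determine $g$.* For $F=\sum\theta_\alpha H_\alpha\in\mathcal W_i$, put $\partial_F=\sum\theta_\alpha\partial^\alpha/\sqrt{\alpha!}$. The identity $\partial^\alpha H_\beta=\sqrt{\beta!/(\beta-\alpha)!}\,H_{\beta-\alpha}$ shows that the adjoint of $\partial_F$ is $F'\mapsto F\diamond F'$. It also gives $\sum_{|\alpha|=i}\|\partial^\alpha h\|^2/\alpha!=\binom ji\|h\|^2$ for $h\in\mathcal W_j$. Identifying $F$ with its coefficient vector, we obtain $\operatorname{Tr}C_n^{(i)}\le1$ and

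$$\langle F,C_n^{(i)}F\rangle=\sum_{j\ge i}e^{-2j}\|\partial_Fu_n^{[j]}\|^2,\qquad\|\partial_Fu_n^{[j]}\|^2\le2^j\|F\|^2. \tag{B.5}$$

Let $P_{i,s}\in\mathcal H_i$ be the sequence of $s$-th features of $C^{(i)}_n$, and let $\lambda_{i,s}$ be the limit of their eigenvalues. Call $P_{i,s}$ *retained* if $i\le k$ and $\lambda_{i,s}>0$. Since the $s$-th eigenvalue is at most $1/s$,

$$\lim_\omega\langle F_n,C_n^{(i)}F_n\rangle=\sum_s\lambda_{i,s}\langle F,P_{i,s}\rangle^2\qquad(F\in\mathcal H_i).$$

For $i\le k$, the null space $\mathcal N_i\subset\mathcal H_i$ of this quadratic form therefore has two descriptions.

1. It is the orthogonal complement of the retained features of degree $i$.
2. By (B.5), it consists of the $F$ such that $u^{[i+l]}\perp F\diamond\mathcal H_l$ for all $l\ge0$.

The second description and associativity give $\mathcal N_l\diamond\mathcal H_{i-l}\subset\mathcal N_i$ for $l\le i\le k$.

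For $i\le k$, choose the basis of $\mathcal G_i$ to contain a basis of $\mathcal G_i\cap\mathcal N_i$. Call the variables in this intersection *idle*, and the other variables of degree at most $k$ *active*. By the second description and (A.2), $v$ does not depend on any idle variable. Thus $g$ is a function of the active variables. By the inclusion above, the first description and (A.2), no retained feature depends on an idle variable either.

A retained feature of degree $i$ is therefore the sum of its projection on $\mathcal G_i$ and a function of active variables of lower degree. The orthogonal complement of these projections in $\mathcal G_i$ is $\mathcal G_i\cap\mathcal N_i$, so their closed span contains every active variable of degree $i$. By induction on $i$, every active variable is a measurable function of the limits of the retained features. So is $g$.

*Step 5: the contradiction.* By the Donsker–Varadhan formula and Step 4, some bounded function $\psi$ of the limits of the retained features satisfies

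$$\mathbb E[g\psi]-\log\mathbb Ee^\psi>\mathbb E[g\log g]-\eta/2 .$$

By bounded approximation in probability, we may take $\psi$ to be a compactly supported Lipschitz function of finitely many of them. Since these features have degree at most $k$, we have $\mathbb E[g\psi]=\mathbb E[v^2\psi]$.

Let $\phi_n$ be the same function of the corresponding features of $\pi_n$. Then $\phi_n\in\mathcal T^\star_{k,m_n}$ for large $n$. Lemma A.2 and uniform integrability of $c_n$ give

$$\lim_\omega\big(\mathbb E_{\pi_n}\phi_n-\log\mathbb Ee^{\phi_n}\big)=\mathbb E[v^2\psi]-\log\mathbb Ee^\psi .$$

Combining (2.1), (B.2) and (B.4), we obtain

$$\lim_\omega\mathcal D_{\rm KL}(\pi_n\|\pi_{\phi_n})\le\frac{e_*^2}{2(k+1)}+\frac\eta2,$$

which contradicts (B.1). ∎

*Proof of Corollary 3.3.* We identify bases with their spans. A function $\phi\in\mathcal T_{1,m}$ depends only on the projection onto a subspace $E$ of dimension at most $m$. Put $V=V_r^C$ and $E'=V+E$. Then $J(\phi)\le D(\pi_{E'})$, so $\mathcal E_{\rm proj}(E')\le\mathcal D_{\rm KL}(\pi\|\pi_\phi)$.

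The score of $\pi_{E'}$ is the conditional expectation of the projected score. Its second-moment matrix is therefore dominated by the compression of $C$ to $E'$. Applying (1.1) to $\pi_{E'}$ gives

$$D(\pi_{E'})-D(\pi_V)\le\frac m2\lambda_{r+1}(C)\le\frac{mL^2}{2(r+1)}.$$

Add the two bounds, take the infimum over $\phi$, and apply Theorem 3.1. ∎

## Appendix C. Proof of the a posteriori bound

Almost surely, $\widehat Z^{(n)}=\widehat T(Z^{(n)})$, where $\widehat T$ acts coordinatewise by $\widehat T_i=\Phi^{-1}\circ\widehat G_i\circ\Phi$. Here $\widehat G_i$ is the modified empirical distribution function of $N_2$ independent uniform variables. Put

$$\epsilon_i^2=\sum_{l=1}^k\|H_l\circ\widehat T_i-H_l\|^2_{L^2(\gamma_1)},\qquad\epsilon^2=\sum_i\epsilon_i^2 .$$

**Lemma C.1 (The rank transform).** *We have $\mathbb E\epsilon^2\le C_k\,d(\log N)^{k+2}/N$. Every polynomial $P$ of degree at most $k$ satisfies*

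$$\|P\circ\widehat T-P\|_{L^2(\gamma_d)}\le\big((1+\epsilon)^k-1\big)\|P\|_{L^2(\gamma_d)}.$$

*Proof.* Let $a=1/(2N_2+2)$ and $h=H_l\circ\Phi^{-1}$. The values of $\widehat G_i$ lie in $[a,1-a]$. On this interval, $|\Phi^{-1}|\le C\sqrt{\log N}$ and $(\Phi^{-1})'(x)\le C/(x(1-x))$. For $x,y\in[a,1-a]$ it follows that

$$|h(y)-h(x)|\le C_k(\log N)^{\frac{k-1}2}\Big|\int_x^y\frac{dt}{t(1-t)}\Big|\le C_k(\log N)^{\frac{k+1}2}\frac{|y-x|}{x(1-x)}.$$

To check the last step, note that the integrand is at most $4/(x(1-x))$ if $|y-x|\le x(1-x)/2$, and that the integral never exceeds $2\log(1/a)$.

On $[a,1-a]$ we also have $\mathbb E(\widehat G_i(x)-x)^2\le Cx(1-x)/N$. Taking $y=\widehat G_i(x)$, squaring and integrating gives a contribution of at most $C_k(\log N)^{k+2}/N$. The two end intervals contribute at most $C_k(\log N)^k/N$. Summing over $i$ and $l$ proves the first claim.

For the second, let $E_i$ be the map $f\mapsto f\circ\widehat T_i-f$ from univariate polynomials of degree at most $k$ to $L^2(\gamma_1)$. It annihilates constants and has norm at most $\epsilon_i$. We have

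$$P\circ\widehat T-P=\sum_{A\ne\emptyset}E_AP,$$

where $E_A$ applies $E_i$ in each coordinate $i\in A$. Let $P_A$ collect the Hermite terms of $P$ whose support contains $A$. Then $\|E_AP\|\le\|P_A\|\prod_{i\in A}\epsilon_i$. Also,

$$\sum_{|A|=l}\|P_A\|^2\le\binom kl\|P\|^2,\qquad\sum_{|A|=l}\prod_{i\in A}\epsilon_i^2\le\epsilon^{2l}.$$

The Cauchy–Schwarz inequality bounds the sum by $\sum_{l=1}^k\binom kl^{1/2}\epsilon^l\|P\|$, which proves the claim. ∎

*Proof of Theorem 4.1.* *The transform error.* For $\phi\in\mathcal T_{k,m}$, Lemma C.1 gives $\|\phi\circ\widehat T-\phi\|_{L^2(\gamma_d)}\le m^{3/2}((1+\epsilon)^k-1)$. Splitting the expectation at $c=e^{m^2}$ and using Lemma B.1, we find

$$\mathbb E_\pi|\phi\circ\widehat T-\phi|\le\min\Big\{2m,\ e^{m^2/2}m^{3/2}\big((1+\epsilon)^k-1\big)\Big\}+\frac{L^2+2}m .$$

The minimum is at most $C_{k,m}\epsilon$, and the bound is uniform in $\phi$.

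*The sampling error.* Condition on the first half, so that the $\widehat Z^{(n)}$ are independent and identically distributed. There is a finite partition of $\mathbb R^m$ into boxes, depending only on $m$, on each of which every admissible $\psi$ varies by at most $1/m$. The event that $(P_1,\dots,P_m)$ lies in a given box is an intersection of at most $2m$ polynomial threshold sets. These events form a class of VC dimension at most $C_m\binom{d+k}k$.

For a class of VC dimension $\nu$, the expected uniform deviation of the empirical measure is at most $C\sqrt{\nu/N_2}$ [23, §§2.6, 2.14]. The expected uniform deviation over $\mathcal T_{k,m}$ is therefore at most $2/m+C_{k,m}\sqrt{d^k/N}$. Adding the expected transform error proves (4.1).

*The full divergence.* Theorem 3.1 and (2.1) give

$$-\zeta\le D(\pi)-\widehat J(\widehat\phi)\le\frac{e_k(\pi)^2}{2(k+1)}+\eta_m+\zeta. \tag{C.1}$$

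Since $J(\widehat\phi)\ge\widehat J(\widehat\phi)-\zeta$, this also proves (4.3).

*The retained divergence.* The score of $\pi_V$ is $\mathbb E_\pi[V^\top S\mid V^\top Z]$, so $\pi_V$ satisfies (S) on $\mathbb R^r$. We claim that $D(\pi_V)-\max_{\mathcal T_m(V)}J\le\eta_m''$ for a sequence $\eta''_m\to0$ depending only on $p,L,r$.

Otherwise there are laws $\nu_n$ on $\mathbb R^r$ satisfying (S), and $m_n\to\infty$, for which this gap stays above a positive constant. The embedding $H^1(\gamma_r)\subset L^2(\gamma_r)$ is compact, so a subsequence converges in total variation to a law $\nu$. Lemma B.1 gives $D(\nu_n)\to D(\nu)$ along this subsequence. A compactly supported Lipschitz function that nearly attains the Donsker–Varadhan supremum for $\nu$ is admissible for large $n$, and it nearly attains the supremum for $\nu_n$. This is a contradiction.

It follows that

$$-\zeta\le D(\pi_V)-\max_{\mathcal T_m(V)}\widehat J\le\eta''_m+\zeta .$$

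Subtracting this from (C.1) proves (4.2) with $\eta_m'=\max(\eta_m,\eta''_m)$. ∎

## Appendix D. Proofs of the lower bounds

All laws in this appendix have standard Gaussian marginals, so the residuals are draws from $\pi$ itself.

### D.1. Random copulas of degree $k+1$

Let $j=k+1\ge2$, $A>0$ and $\theta\in(0,1/2)$. Put $\sigma(y)=b\tanh(y/b)$, with $b\ge1$ so large that $\mathbb E\sigma(G)^2>1-\theta$ for a standard normal $G$. Put $\tau^2=(1-\theta)A/(qj)$, with the integer $q$ so large that $\tau b\le1/2$ and $(1-\tau b)^2>1-\theta$. These parameters stay fixed as $d\to\infty$, and constants below may depend on them.

Let $n=\lfloor d/(qj)\rfloor$ and $K=n^j$, so that $N/K\to0$. Form $q$ disjoint groups of coordinates, each consisting of $j$ blocks $z^{l,1},\dots,z^{l,j}\in\mathbb R^n$. For $\xi=(\xi_1,\dots,\xi_q)$ with $\xi_l\in(\mathbb R^n)^{\otimes j}$, define

$$Y_l=\langle\xi_l,z^{l,1}\otimes\dots\otimes z^{l,j}\rangle,\qquad c_\xi^\pm=\prod_{l=1}^q\big(1\pm\tau\sigma(Y_l)\big).$$

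The map $\xi_l\mapsto Y_l$ is a linear isometry into $\mathcal W_j$. Changing the sign of one block changes the sign of $Y_l$, and since $j\ge2$ this block can be chosen to avoid any given coordinate. Hence $\pi_\xi^\pm=c^\pm_\xi\gamma_d$ is a probability law with standard Gaussian marginals. Also, $2^{-q}\le c_\xi^\pm\le2^q$.

Let $\mu$ be the law of $\xi$ with independent $\mathcal N(0,1/K)$ entries.

**Lemma D.1.** *There are sets $\Omega_d$ with $\mu(\Omega_d)\to1$ such that, for large $d$ and every $\xi\in\Omega_d$, the laws $\pi_\xi^\pm$ satisfy*

$$\|S\|^2_{L^p(\pi^\pm_\xi)}\le A,\qquad D(\pi_\xi^\pm)\ge(1-\theta)^2\frac A{2j}.$$

*Moreover, $\|\mathbb E[\nabla Y_l\nabla Y_l^\top]\|_{\rm op}\to0$ uniformly on $\Omega_d$.*

*Proof.* Under $\mu\otimes\gamma_d$, the squared gradient of $Y_l$ in one block is distributed as a product of $j$ independent $\chi_n^2/n$ variables. Thus $|\nabla Y_l|^2\to j$ in $L^2(\mu\otimes\gamma_d)$.

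The matrix $\mathbb E[\nabla Y_l\nabla Y_l^\top]$ is block diagonal. Its nonzero blocks are $\Xi\Xi^\top$, where $\Xi$ is an $n\times n^{j-1}$ flattening of $\xi_l$. The standard bound for Gaussian matrices gives $\mathbb E_\mu\|\Xi\|_{\rm op}\le(\sqrt n+\sqrt{n^{j-1}})/\sqrt K\to0$. By Markov's inequality, there are sets $\Omega_d$ with $\mu(\Omega_d)\to1$ on which both $\||\nabla Y_l|^2-j\|$ and the operator norm tend to zero uniformly.

On $\Omega_d$, hypercontractivity gives $|\nabla Y_l|^2\to j$ in every $L^s(\gamma_d)$. The identity $j\,\mathbb EY_l^{s+1}=s\,\mathbb E[Y_l^{s-1}|\nabla Y_l|^2]$ then shows that $Y_l$ tends in law to $G$, uniformly on $\Omega_d$. The score satisfies

$$|S|^2\le\frac{\tau^2}{(1-\tau b)^2}\sum_l|\nabla Y_l|^2,$$

and the right side tends in every $L^s(\gamma_d)$ to a constant smaller than $A$. Since $c^\pm_\xi\le2^q$, the score bound follows.

The even part of $(1+t)\log(1+t)$ is at least $t^2/2$. Hence $D(\pi_\xi^\pm)\ge\frac{\tau^2}2\sum_l\mathbb E\sigma(Y_l)^2$, which gives the divergence bound for large $d$. ∎

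### D.2. Density estimation

*Proof of the lower bound in Theorem 5.1(a).* Take $A=B$. Draw $\xi$ from $\mu$ conditioned on $\Omega_d$, and draw the sample from $\pi^+_\xi\in\mathcal P_d(B,L)$. Let $\mu_N$ be the posterior law of $\xi$, and put $\bar c=\int c_\xi^+\,d\mu_N$. The posterior mean minimizes the posterior KL risk. Every estimator therefore has Bayes risk at least

$$\mathbb E\,\mathcal D_{\rm KL}(\pi_\xi^+\|\bar c\gamma_d)=\mathbb ED(\pi^+_\xi)-\mathbb ED(\bar c\gamma_d)\ge(1-\theta)^2B_k-\mathbb E\|\bar c-1\|^2 .$$

The map $\xi\mapsto c_\xi^+$ is Lipschitz into $L^2(\gamma_d)$ with a constant independent of $d$, and $\int c_\xi^+\,d\mu=1$ by symmetry. Talagrand's inequality [24], $W_2^2(\nu,\mu)\le\frac2K\mathcal D_{\rm KL}(\nu\|\mu)$, gives

$$\|\bar c-1\|^2\le C\,W_2^2(\mu_N,\mu)\le\frac{2C}K\,\mathcal D_{\rm KL}(\mu_N\|\mu).$$

The expectation of the last divergence is the mutual information between $\xi$ and the sample, plus $\log(1/\mu(\Omega_d))$. It is at most $NB/2+o(1)$, because $D(\pi_\xi^+)\le B/2$. Thus $\mathbb E\|\bar c-1\|^2=O(N/K)\to0$. Let $d\to\infty$ and then $\theta\to0$. ∎

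### D.3. Certificates

*Proof of Theorem 5.1(c).* It suffices to treat a fixed $L\ge\sqrt B$, since $w\log(2e/w)\to0$ as $L\to\infty$. Take $A=B/w$, and define $\pi_\xi=c_\xi\gamma_d$ by

$$c_\xi=1-w+\frac w2(c_\xi^++c_\xi^-).$$

For $\xi\in\Omega_d$, Lemma D.1 and (2.3) give $\operatorname{Tr}C\le wA=B$ and $\mathbb E_{\pi_\xi}|S|^p\le wA^{p/2}=L^p$. They also give

$$D(\pi_\xi)\ge(1-\theta)^2B_k-w\log(2e/w).$$

For every basis $V$ of rank $r$, the log-Sobolev inequality yields

$$D((\pi_\xi)_V)\le\tfrac12\mathbb E_{\pi_\xi}|V^\top S|^2\le C\sum_l\mathbb E|V^\top\nabla Y_l|^2 .$$

The right side tends to zero uniformly in $V$ and $\xi\in\Omega_d$. For small $\theta$ and large $d$, it follows that

$$\mathcal E_{\rm proj}(V)\ge B_k-w\log(2e/w)-\varepsilon\qquad\text{for all }V\text{ and all }\xi\in\Omega_d. \tag{D.1}$$

We now compare $M=\int\pi_\xi^{\otimes N}d\mu$ with $\gamma_d^{\otimes N}$ by the second-moment method [25]. For independent $\xi,\xi'\sim\mu$, put $\kappa_l=\tau^2\langle\sigma(Y_l),\sigma(Y_l')\rangle_{L^2(\gamma_d)}$, so that $|\kappa_l|\le1$. Then

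$$\langle c_\xi,c_{\xi'}\rangle=1+w^2\Big(\tfrac12\prod_l(1+\kappa_l)+\tfrac12\prod_l(1-\kappa_l)-1\Big)\le1+2^q\sum_l\kappa_l^2,$$

because the terms linear in $\kappa_l$ cancel.

Given $\xi'$, each $\kappa_l$ is an odd, $1$-Lipschitz function of $\xi_l$. Gaussian concentration gives $\Pr(|\kappa_l|>t)\le2e^{-Kt^2/2}$. The $\kappa_l$ are independent. With $\lambda=2^qN=o(K)$, we obtain

$$1+\chi^2(M\|\gamma_d^{\otimes N})=\mathbb E\langle c_\xi,c_{\xi'}\rangle^N\le\big(\mathbb Ee^{\lambda\kappa_1^2}\big)^q\le\Big(1+\frac{2\lambda}{K/2-\lambda}\Big)^q\longrightarrow1 .$$

The total variation distance between $M$ and $\gamma_d^{\otimes N}$ therefore tends to zero. By validity, (D.1) and $\mu(\Omega_d)\to1$, the statistic $\widehat U$ is at least the right side of (D.1) with $M$-probability at least $1-\delta-o(1)$. The same then holds under $\gamma_d^{\otimes N}$. ∎

*Proof of Proposition 5.2.* Keep $\sigma$ as above, and let $\tau>0$ now be any fixed number with $\tau b\le1/2$. For $s\in\{\pm1\}^d$, put $\nu_s=\prod_i(1+\tau s_i\sigma(z_i))\,\gamma_d$. Its mean squared score is at most $d\tau^2/(1-\tau b)$, and $D(\nu_s)\ge\frac12d\tau^2\mathbb E\sigma(G)^2$.

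With $w=B(1-\tau b)/(d\tau^2)$ and $T=dN^2$, define for large $d$

$$\pi=(1-w)\gamma_d+\frac w{2T}\sum_{t=1}^T(\nu_{s_t}+\nu_{-s_t}).$$

For every choice of $s_1,\dots,s_T$, this law has standard Gaussian marginals. By (2.3), it satisfies $\operatorname{Tr}C\le B$ and

$$D(\pi)\ge\frac B2(1-\tau b)\,\mathbb E\sigma(G)^2-w\log\frac{2eT}w .$$

The last term tends to zero because $w=O(1/d)$ and $\log T=o(d)$. Choose $b$ large and then $\tau$ small. Then $D(\pi)\ge B/2-\varepsilon$ for large $d$.

Finally, draw the $s_t$ independently and uniformly. Conditionally on no label $t$ being used by two observations, the sample has law $\gamma_d^{\otimes N}$, since the average of $\nu_s$ over $s$ is $\gamma_d$. A repeated label has probability at most $N^2/T=1/d$. Hence $\Pr(\widehat U\ge B/2-\varepsilon)\ge1-\delta-1/d$ under standard Gaussian noise. ∎
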